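# A Necessary and Sufficient Condition for the Existence of Optimal Solutions to Integer and Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

For a feasible mixed-integer linear program with nonnegative variables and arbitrary real data, every linear objective that is bounded below attains its infimum if and only if the feasible set has finitely many extreme points. Meyer and Qi proved sufficiency in 1981 and asked about necessity. We obtain the equivalence from a local theorem: a bounded objective and all nearby bounded objectives attain their infima exactly when only finitely many extreme points are nearly optimal. For nondegenerate right-hand sides, finiteness of the set of extreme points reduces to a condition on the constraint matrix. For data in a fixed real number field other than the rationals, deciding finiteness is $\Pi_2^p$-complete.

## 1. Introduction

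Integrality constraints combined with irrational coefficients can prevent a finite infimum from being attained. For instance, if $\alpha>0$ is irrational, then $\alpha x_1-x_2+\frac12$ takes arbitrarily small positive values at nonnegative integer points, but never vanishes there. We study this phenomenon for the problem

$$(M)\qquad \begin{aligned}&\text{minimize}&& cz,\\ &\text{subject to}&& Az=A_1x+A_2y=b,\\ &&& z=(x,y)\ge 0,\\ &&& x\ \text{integer},\end{aligned}$$

where $x\in\mathbb R^{n_1}$, $y\in\mathbb R^{n_2}$, $n=n_1+n_2$, and the data are real. Let $S$ be the feasible set, assumed nonempty unless otherwise indicated. Let $E\subset S$ be the set of extreme points of $\operatorname{conv}S$. An objective $c$ is *bounded* if $\operatorname{val}(c)=\inf\{cz\mid z\in S\}$ is finite, and *solvable* if this infimum is attained.

Meyer [11] showed that every bounded objective is solvable if $n_2=0$, if $A$ is rational, or if $x$ is bounded on $S$. In these cases $\operatorname{conv}S$ is a polyhedron [13]. Meyer and Qi [12] replaced all three hypotheses by the finiteness of $E$, which can hold even when $\operatorname{conv}S$ is not closed. They asked whether an infinite $E$ always gives rise to a bounded objective that is not solvable.

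Later work has taken other directions. Bank and Mandel [1] proved existence theorems for regions that are the sum of a compact set and a cone generated by finitely many integer vectors. Del Pia and Sommerfeld [4] characterized attainment for classes of quadratic programs with rational data, and treated real data when there is one integer variable. Dey and Morán [5] studied when the convex hull of the integer points in a convex set is closed or polyhedral. Neither property is needed for attainment, as the example in [12] shows. Goberna et al. [6] studied linear optimization over sums of a compact convex set and a closed convex cone. To our knowledge, the question of Meyer and Qi has remained open.

In Section 3, we answer it affirmatively. If $E$ is infinite, there is even an unsolvable objective with nonnegative integer coefficients. We also weaken the hypothesis of the existence theorem. To solve all bounded objectives near a given bounded $c$, it is necessary and sufficient that only finitely many extreme points be nearly optimal for $c$. Section 2 illustrates these statements.

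Can the finiteness of $E$ be read from the data? In Section 4, we show that it depends only on $A$ when $b$ is feasible and nondegenerate, and we give the criterion. In Section 5, we allow degenerate $b$ and take the constraint data in a fixed real number field. There we bound the size of optimal solutions when $E$ is finite, and determine the complexity of deciding whether it is.

## 2. An Example

**Example.** For irrational $\alpha>0$, let

$$S=\{(x,y)\in\mathbb Z_+^4\times\mathbb R_+\mid y=\alpha x_1-x_2+\tfrac12x_3,\ \ x_3+x_4=1\}.$$

This set consists of two faces. The face $x_3=0$ is a copy of the example in [12]. Its only extreme point is $z^0=(0,0,0,1,0)$, because it contains $2z-z^0$ whenever it contains $z$. The face $x_3=1$ is a copy of

$$\{(x_1,x_2)\in\mathbb Z_+^2\mid x_2\le\alpha x_1+\tfrac12\}.\tag{2.1}$$

On this face $y$ is positive, and its infimum is $0$ since the positive multiples of $\alpha$ are dense modulo $1$. By the theorem of [12], the set (2.1) has infinitely many extreme points. Hence so does $S$.

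The objective $y+x_3$ vanishes at $z^0$ and exceeds $1$ at every other extreme point. Theorem 2 below therefore shows that all bounded objectives near it are solvable. The hypothesis of [12] fails here, and every level set above the optimal value is unbounded.

The objective $y$ is also minimized at $z^0$. However, for every $t>0$, the objective $y+tx_4$ has infimum $0$ and is positive on $S$. Thus solvability can be lost under arbitrarily small perturbations, and a sum of solvable objectives need not be solvable. □

The linearity of the constraints is essential for the converse we shall prove. On $\{x\in\mathbb Z_+^2\mid x_2\ge x_1^2\}$ every bounded linear objective is solvable, although every point $(k,k^2)$ of the set is extreme.

## 3. A Necessary and Sufficient Condition

**Theorem 1.** *Suppose that $S\ne\emptyset$. The following are equivalent.*

*(a) $E$ is finite.*

*(b) Every bounded objective is solvable.*

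*(c) Every nonnegative integer objective with fewer than $\dim S$ nonzero entries is solvable.*

*(d) The closure of $\operatorname{conv}S$ is a polyhedron.*

Here $\dim S$ is the dimension of the affine hull. The implication (a)⇒(b) is the theorem of Meyer and Qi, and (b)⇒(a) answers their question. Both follow from the case $c=0$ of the next result.

**Theorem 2.** *Suppose that $S\ne\emptyset$, let $c$ be bounded, and put $r=\operatorname{val}(c)$. The following are equivalent.*

*(a) For some $\varepsilon>0$, the set $\{z\in E\mid cz\le r+\varepsilon\}$ is finite.*

*(b) There are a neighborhood of $c$ and a finite set $F\subset S$ such that every bounded objective in the neighborhood has an optimal solution in $F$.*

*(c) For some $\delta>0$, the objective $c+d$ is solvable for every rational $d\ge0$ with $\sum_jd_j\le\delta$.*

For $N\subset\{1,\dots,n\}$, let $\pi_N$ be the projection onto the coordinates in $N$, and put

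$$K_N=\operatorname{conv}\pi_N(S)+\mathbb R^N_+ .$$

When $N=\emptyset$, this is a single point. We divide $S$ according to supports. Let $G=\{g\in\mathbb Z^{n_1}\times\mathbb R^{n_2}\mid Ag=0\}$, and for $T\subset\{1,\dots,n\}$ put

$$S_T=\{z\in S\mid\operatorname{supp}z=T\},\qquad G_T=\{g\in G\mid\operatorname{supp}g\subset T\},\qquad V_T=\operatorname{span}G_T .$$

Differences of points of $S_T$ belong to $G_T$.

We use three standard facts. The first is Dirichlet's theorem: given reals $\lambda_1,\dots,\lambda_q$ and $\eta>0$, there are arbitrarily large integers $t$ for which every $t\lambda_i$ is within $\eta$ of an integer.

The second follows by applying the first to the coefficients of a linear combination. If $u$ lies in the span of an additive subgroup $H$ of $\mathbb R^n$, there are

$$g^k\in H\ \text{ and }\ t_k\to\infty\quad\text{such that}\quad g^k-t_ku\to0.\tag{3.1}$$

This approximation of rays is familiar in integer programming; see [2, 5, 10].

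The third is that a closed additive subgroup of a Euclidean space contains a linear subspace with which it coincides near the origin [3, Chapter VII, §1].

**Lemma 1.** *The bounded objectives form a polyhedral cone $D$. Specifically, $c\in D$ if and only if $c$ is nonnegative on $V_T\cap\mathbb R^n_+$ for every $T$ with $S_T\neq\emptyset$.*

**Proof.** Fix $z\in S_T$. The set $S_T$ lies in the polyhedron $(z+V_T)\cap\mathbb R^n_+$, whose recession cone is $V_T\cap\mathbb R^n_+$. Since there are finitely many $T$, the condition is sufficient.

Suppose that $cu<0$ for some $u$ in this cone, and take $g^k\in G_T$ as in (3.1). For large $k$, the point $z+g^k$ is positive on $T$ and zero elsewhere, so it is feasible. Its objective value tends to $-\infty$. □

The next lemma is related to a theorem of Xu, Wei and Yu [17], who showed that the closure of a bounded mixed-integer convex representable set is a finite union of compact convex sets. We need polyhedral pieces, and give a direct proof.

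**Lemma 2.** *Let $X$ be the closure of $\pi_N(S)$. Every bounded subset of $X$ is covered by finitely many polyhedra contained in $X$.*

**Proof.** Fix $\beta>0$, and consider the compact set

$$Z=\{\zeta\in[0,\infty]^n\mid\zeta_j\le\beta\text{ for }j\in N\}.$$

We claim that, for each $T$ and each $\zeta\in Z$, there are a neighborhood $U$ of $\zeta$ and a polyhedron $Q\subset X$ with $\pi_N(S_T\cap U)\subset Q$. Granting this, compactness gives finitely many polyhedra in $X$ covering $\pi_N(S)\cap[0,\beta]^N$. Their union is closed, so it covers $X\cap[0,\beta)^N$, and the lemma follows.

If $\zeta$ is not in the closure of $S_T$, take $U$ disjoint from $S_T$ and $Q=\emptyset$. Otherwise choose $z^k\in S_T$ with $z^k\to\zeta$, and let $J=\{j\mid\zeta_j<\infty\}\supset N$. Let $H$ be the closure of $\pi_J(G_T)$, and let $W\subset H$ be the subspace that coincides with $H$ near the origin. Put

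$$Q'=(\pi_J\zeta+W)\cap\mathbb R^J_+ .$$

For $z\in S_T$ we have $\pi_Jz-\pi_J\zeta=\lim_k\pi_J(z-z^k)\in H$. Hence $\pi_J(S_T\cap U)\subset Q'$ for some neighborhood $U$ of $\zeta$.

In particular, $Q'$ contains $\pi_Jz^k$ for large $k$. By convexity, the points of $Q'$ that are positive on $T\cap J$ are therefore dense in $Q'$. Let $q$ be such a point. Since $q-\pi_J\zeta\in H$, we can choose $g\in G_T$ so that $\pi_J\zeta+\pi_Jg$ is arbitrarily close to $q$ and positive on $T\cap J$. The coordinates of $z^k+g$ outside $J$ tend to infinity, and those outside $T$ vanish. Thus $z^k+g\in S$ for large $k$, and $\pi_J(z^k+g)\to\pi_J\zeta+\pi_Jg$.

It follows that $Q'$ lies in the closure of $\pi_J(S)$. Its projection onto the coordinates in $N$ is the required $Q$. □

**Lemma 3.** *If every nonnegative integer objective supported in $N$ is solvable, then $K_N$ is a polyhedron whose vertices belong to $\pi_N(S)$.*

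**Proof.** We use induction on $|N|$, the empty case being trivial. With $X$ as in Lemma 2, put $K=\operatorname{conv}X+\mathbb R^N_+$.

First, $K$ is closed. By Carathéodory's theorem, a convergent sequence in $K$ can be written as

$$\sum_{i=0}^{|N|}\lambda_i^ka^{i,k}+s^k,$$

with convex weights $\lambda_i^k$, points $a^{i,k}\in X$, and $s^k\ge0$. All summands are nonnegative, hence bounded. Pass to a subsequence on which the weights and summands converge. If $\lambda_i^k$ has a positive limit, then $a^{i,k}$ converges in $X$. The other summands have limits in $\mathbb R^N_+$. So the limit belongs to $K$.

Thus $K$ is the closure of $K_N$. It contains no line and has recession cone $\mathbb R^N_+$. It is therefore the sum of this cone and the convex hull of its extreme points [14, Theorem 18.5]. By the definition of $K$, these extreme points belong to $X$.

Next we bound them. For $j\in N$, the induction hypothesis gives a finite set $F_j\subset S$ whose projections include all vertices of the polyhedron $K_{N\setminus\{j\}}$. For any $w\in K$ there is then $f\in\operatorname{conv}F_j$ with $f_i\le w_i$ for all $i\in N\setminus\{j\}$. If also $f_j<w_j$, then $w$ is the midpoint of the distinct points $\pi_Nf$ and $2w-\pi_Nf$ of $K$. Consequently every extreme point $w$ of $K$ satisfies

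$$w_j\le\max\{z_j\mid z\in F_j\},\qquad j\in N.\tag{3.2}$$

By Lemma 2, the extreme points of $K$ are covered by finitely many polyhedra contained in $K$. Each is a vertex of any such polyhedron that contains it. They are therefore finite in number, and $K$ is a polyhedron.

Finally, let $w$ be a vertex of $K$. The objectives having $w$ as their unique minimizer on $K$ form a nonempty open cone in $\mathbb R^N_+$. Choose an integer vector in this cone. By hypothesis it has an optimal solution $z\in S$, and necessarily $\pi_Nz=w$. Hence all vertices belong to $\pi_N(S)$, and $K=K_N$. □

This already gives a finiteness result for arbitrary finitely generated families of bounded objectives, with no assumption on $E$.

**Corollary.** *Let $c^1,\dots,c^p$ be bounded objectives. If all their nonnegative integer combinations are solvable, then one finite subset of $S$ contains an optimal solution for each of their nonnegative real combinations.*

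**Proof.** Adjoin nonnegative continuous variables $w_i=c^iz-\operatorname{val}(c^i)$. The resulting problem has the form (M), and its feasible set is in affine bijection with $S$. Apply Lemma 3 to the new coordinates, and choose one feasible point over each vertex. □

It remains to control the extreme points outside such a finite subset. The following lemma extends the reflection argument, used for example by Hayes and Larman [7], that a feasible $z$ is not extreme if $f$ and $2z-f$ are feasible for some $f\neq z$.

**Lemma 4.** *Let $z^k$ be distinct points of $E$ converging to $\zeta\in[0,\infty]^n$. Then no $f\in\operatorname{conv}S$ satisfies $f\le\zeta$.*

**Proof.** Suppose that $f=\sum_{i=1}^q\lambda_if^i\le\zeta$, where $f^i\in S$, $\lambda_i>0$ and $\sum_i\lambda_i=1$. Choose $0<\eta<1/q$ such that $\eta\sum_if^i_j<\zeta_j$ whenever $\zeta_j>0$. Dirichlet's theorem gives positive integers $t,m_1,\dots,m_q$ with $|m_i-t\lambda_i|<\eta$. Since $q\eta<1$, we have $\sum_im_i=t$.

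Put $a=\sum_im_if^i$. If $\zeta_j=0$, then every $f^i_j$ vanishes, so $a_j=0$. If $0<\zeta_j<\infty$, then

$$a_j\le tf_j+\eta\sum_if^i_j<(t+1)\zeta_j .$$

If $\zeta_j=\infty$, then $z^k_j\to\infty$. Thus $\hat z^k=(t+1)z^k-a$ is nonnegative for large $k$. Its first $n_1$ coordinates are integers, and $A\hat z^k=(t+1)b-tb=b$. Hence $\hat z^k\in S$, and

$$z^k=\frac1{t+1}\Big(\hat z^k+\sum_im_if^i\Big)$$

is a convex combination of feasible points with positive weights. Since $z^k$ is extreme, $z^k=f^1$ for all large $k$. This contradicts distinctness. □

**Proof of Theorem 2.** (a)⇒(b). We first use the perturbation argument of [12] to show that

$$\operatorname{val}(c')=\inf\{c'z\mid z\in E\}\qquad\text{for all }c'\in D.\tag{3.3}$$

For $\eta>0$, the function $c'z+\eta\sum_jz_j$ has compact level sets on $S$. Among its minimizers, one of largest Euclidean norm is a point $z^\eta\in E$. We have $c'z^\eta\le c'z+\eta\sum_jz_j$ for every $z\in S$. Letting $\eta\to0$ proves (3.3).

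Let $F$ be the finite set in (a). By (3.3), it contains a point $z^0$ with $cz^0=r$. Using Lemma 1, fix a finite system of inequalities defining $D$. Choose a closed cube centered at $c$ so small that the inequalities not tight at $c$ hold throughout it. Let $\Pi$ be its intersection with $D$. For every $0<\eta<1$, the set $(1-\eta)c+\eta\Pi$ is a neighborhood of $c$ relative to $D$.

The function $\operatorname{val}$ is concave and finite at the vertices of the polytope $\Pi$. So there is $\beta>0$ with $\operatorname{val}(c'')\ge-\beta$ and $c''z^0\le\beta$ for all $c''\in\Pi$. If $c'=(1-\eta)c+\eta c''$ and $z\in E\setminus F$, then

$$c'z-c'z^0\ge(1-\eta)\varepsilon-2\eta\beta .$$

Fix $\eta$ for which the right side is positive. By (3.3), every such $c'$ is minimized in $F$.

(b)⇒(c). The objective $c+d$ is bounded whenever $d\ge0$.

(c)⇒(a). We may take $\delta$ rational. Apply the Corollary to $c,c+\delta e^1,\dots,c+\delta e^n$, where the $e^j$ are the unit vectors. Each nonzero nonnegative integer combination of these is a positive multiple of an objective in (c). We obtain a finite set $F\subset S$ containing an optimal solution for $c+d$, for every real $d\ge0$ with $\sum_jd_j\le\delta$.

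If (a) fails, there are distinct $z^k\in E$ with $cz^k\to r$. Pass to a subsequence converging to some $\zeta\in[0,\infty]^n$, and put $J=\{j\mid\zeta_j<\infty\}$. For $d\ge0$ supported in $J$ with $\sum_jd_j\le\delta$,

$$r+\min_{f\in F}df\ \le\ \min_{f\in F}(c+d)f\ \le\ \lim_k(c+d)z^k\ =\ r+\sum_{j\in J}d_j\zeta_j .$$

By scaling, $\min_{f\in F}df\le\sum_{j\in J}d_j\zeta_j$ for every $d\ge0$ supported in $J$. The separation theorem gives $\pi_J\zeta\in\operatorname{conv}\pi_J(F)+\mathbb R^J_+$. Thus some $f\in\operatorname{conv}F$ satisfies $f\le\zeta$, contrary to Lemma 4. □

**Proof of Theorem 1.** Apply Theorem 2 with $c=0$, and rescale the objectives. This shows that (a) and (b) are each equivalent to the solvability of all nonnegative integer objectives. It also shows that, when they hold, a single finite set $F\subset S$ solves all bounded objectives.

Clearly (b) implies (c). If (b) fails, there is an unsolvable $c\ge0$. Let $W$ be the linear space parallel to the affine hull of $S$. By Carathéodory's theorem for cones, $c$ agrees on $W$ with some $d\ge0$ whose support $N$ indexes coordinate functions that are linearly independent on $W$. The objectives $c$ and $d$ differ by a constant on $S$, so $d$ is unsolvable.

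If $|N|=\dim S$, then $\pi_N$ is injective on the affine hull of $S$, and $d$ has compact level sets on $S$. This is impossible, so $|N|<\dim S$. By the Corollary, some nonnegative integer objective supported in $N$ is unsolvable. Thus (c) fails.

If (b) holds, put $D^*=\{u\mid cu\ge0\text{ for all }c\in D\}$. By Lemma 1, $\operatorname{conv}F+D^*$ is a polyhedron on which every linear function has the same infimum as on $S$. It is therefore the closure of $\operatorname{conv}S$, and (d) holds.

Finally, assume (d). Each vertex of the polyhedron is the unique minimizer of some linear function, whose level sets on the polyhedron are then compact. A minimizing sequence in $S$ converges to that vertex. Since $S$ is closed, all vertices belong to $S$. The polyhedron contains no line, so every bounded objective is minimized at a vertex. This proves (b). □

## 4. A Condition on the Constraint Matrix

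Let $C=(\operatorname{span}G)\cap\mathbb R^n_+$. This polyhedral cone does not depend on $b$. Consider the condition

$$\text{every extreme ray of }C\text{ contains a nonzero element of }G.\tag{4.1}$$

It holds if $n_2=0$ or if $A$ is rational, since $\operatorname{span}G$ is then a rational subspace of the kernel of $A$.

Call a feasible right-hand side $b$ *nondegenerate* if, for every $(x,y)\in S$, the columns of $A_2$ with $y_j>0$ span the column space of $A_2$. Put $\rho=\operatorname{rank}A_2$. The feasible right-hand sides form a countable union of translates of a $\rho$-dimensional cone. The degenerate ones lie in countably many affine spaces of smaller dimension. In this sense, almost every feasible $b$ is nondegenerate.

**Theorem 3.** *If (4.1) holds, then for every feasible $b$ all bounded objectives are solvable. If (4.1) fails, then for every feasible nondegenerate $b$ some nonnegative integer objective is unsolvable.*

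The first assertion follows by the classical argument for rational data [11]. For the second we need a lemma, which is used again in Section 5. Recall from Theorem 1 and Lemma 3 that, if $E$ is finite, every $K_N$ is a polyhedron with vertices in $\pi_N(S)$.

**Lemma 5.** *Suppose that $E$ is finite, $z\in S$, and $\pi_Nz$ is a vertex of $K_N$. Suppose also that some nonzero $u\ge0$ satisfies $\pi_Nu=0$ and $u\in V_T$, where $T=\operatorname{supp}z\cup\operatorname{supp}u$. Then $\pi_Ng=0$ for some nonzero $g\in G$.*

**Proof.** Take $g^k\in G_T$ as in (3.1). Fix $k$ so large that $g^k$ is positive on $\operatorname{supp}u$ and $|g^k_j|<z_j$ on the rest of $T$. Then $z+g^k\in S$, and $z-g^k+g^l\in S$ for all sufficiently large $l$. Since $\pi_Ng^l\to0$ and $K_N$ is closed, both points $\pi_Nz\pm\pi_Ng^k$ belong to $K_N$. Hence $\pi_Ng^k=0$. □

**Proof of Theorem 3.** If (4.1) holds, then $C$ is generated by finitely many nonzero vectors $g^i\in G$. Fix $z^0\in S$. The polyhedron $(z^0+\operatorname{span}G)\cap\mathbb R^n_+$ contains $S$ and equals $P+C$ for a polytope $P\subset\mathbb R^n_+$. Write a feasible point as $z=p+\sum_i\lambda_ig^i$ with $p\in P$ and $\lambda_i\ge0$. If some $\lambda_i\ge1$, both $z\pm g^i$ are feasible, so $z$ is not extreme.

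Thus $E$ is bounded, and only finitely many $x$ occur in it. For each such $x$, the vector $y$ must be a vertex of $\{y\ge0\mid A_2y=b-A_1x\}$. So $E$ is finite, and Theorem 1 applies.

For the second assertion, it suffices by Theorem 1 to prove (4.1) when $b$ is nondegenerate and $E$ is finite. Let $u$ generate an extreme ray of $C$, and let $N$ be the complement of its support. Choose $z=(x,y)\in S$ over a vertex of $K_N$, and put $T=\operatorname{supp}z\cup\operatorname{supp}u$.

We show that $u\in V_T$. Take $g^k\in G$ as in (3.1). For $j\notin T$ we have $g^k_j\to0$, so the integer coordinates outside $T$ eventually vanish. For each continuous coordinate $j\notin T$, nondegeneracy gives a vector $h^j$ with $Ah^j=0$ and $h^j_j=1$, whose other nonzero entries occur at positive coordinates of $y$. All real multiples of $h^j$ belong to $G$. Summing over these $j$, we obtain

$$g^k-\sum_jg^k_jh^j\in G_T$$

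for large $k$. Dividing by $t_k$ and taking the limit gives $u\in V_T$.

Lemma 5 now gives a nonzero $g\in G$ supported in $\operatorname{supp}u$. For small $\varepsilon>0$, both $u\pm\varepsilon g$ belong to $C$. As the ray is extreme, $g$ is a multiple of $u$, and one of $\pm g$ lies on the ray. □

## 5. Algebraic Data

Fix a field $\mathbb F\subset\mathbb R$ of finite degree over $\mathbb Q$, together with a basis over $\mathbb Q$. Encode elements of $\mathbb F$ by their rational coordinates. Suppose that $A$ and $b$ have entries in $\mathbb F$ and total encoding length $\sigma$.

**Theorem 4.**

*(i) There is a polynomial $p$, depending only on $\mathbb F$ and its basis, with the following property. If $S\ne\emptyset$ and $E$ is finite, every bounded real objective has an optimal solution in $[0,2^{p(\sigma)}]^n$.*

*(ii) The problem of deciding from $(A,b)$ whether $E$ is finite belongs to $\Pi_2^p$. It is $\Pi_2^p$-complete if $\mathbb F\ne\mathbb Q$.*

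In (ii), infeasible inputs are allowed and have $E=\emptyset$.

Call an object over $\mathbb F$ *short* if its encoding length is bounded by a polynomial in $\sigma$. Since $\mathbb F$ is fixed, determinants of short matrices and inverses of short nonzero numbers are short. In particular, a short nonzero number has absolute value between $2^{-\mathrm{poly}(\sigma)}$ and $2^{\mathrm{poly}(\sigma)}$, and its sign is computable in polynomial time. The usual determinant estimates [15, Chapter 10] show that a polyhedron of polynomially bounded ambient dimension is defined by short inequalities if and only if it is generated by short points and rays.

We also use a description of the mixed-integer solutions of a short system of equations, without sign restrictions. If solutions exist, they are the points

$$z^0+B\xi+B'\eta,\qquad\xi\in\mathbb Z^d,\ \eta\in\mathbb R^{d'},\tag{5.1}$$

for some short $z^0,B,B'$. To see this, eliminate the continuous variables, expand the remaining equations in the basis of $\mathbb F$, and solve the resulting rational system by the Hermite normal form [15, Chapter 5].

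Khachiyan and Porkolab [9] studied integer points in algebraic polyhedra by quantitative Diophantine approximation. The next lemma is in the same spirit. We include a proof because we need a bound that is polynomial in the dimension.

**Lemma 6.** *If $S_T\ne\emptyset$, then $S_T$ contains a short point.*

**Proof.** Use (5.1) for the solutions of $Az=b$ supported in $T$. Let $P$ be the set of real $\xi$ for which some $\eta$ makes all coordinates in $T$ positive. Then $P$ contains an integer point, and is the interior of a polyhedron generated by short points and short rays $u^i$. It suffices to find a short integer point of $P$, since a short $\eta$ can then be chosen.

Expand each $u^i$ in the basis of $\mathbb F$, and let $L$ be the span of the resulting rational vectors. After a short unimodular change of variables, $L=\mathbb R^l\times\{0\}$. The last $d-l$ coordinates are bounded by $2^{\mathrm{poly}(\sigma)}$ on $P$. Fix them at their values at an integer point of $P$. If $l=0$, we are done.

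Otherwise the resulting slice is the nonempty interior of a polyhedron in $\mathbb R^l$ defined by short inequalities. It contains a closed ball $Y$ with short center and radius $\varrho\ge2^{-\mathrm{poly}(\sigma)}$. Let $u^1,\dots,u^s$ be a maximal linearly independent set of the rays. For every $\lambda\ge0$, the slice contains

$$Y_\lambda=Y+\sum_{i=1}^s[0,\lambda]u^i .$$

The flatness theorem [8] states that a convex body in $\mathbb R^l$ without integer points has width at most $\kappa l^2$ along some nonzero integer vector $w$, where $\kappa$ is an absolute constant. If $Y_\lambda$ has no integer point, we thus obtain

$$2\varrho\|w\|_2+\lambda\sum_{i=1}^s|wu^i|\le\kappa l^2 .$$

In particular, $w$ is short. A rational linear form vanishing on $u^1,\dots,u^s$ vanishes on all the rays and on their rational components, hence on $L$. So some $wu^i$ with $i\le s$ is a short nonzero number, and $\lambda\le2^{\mathrm{poly}(\sigma)}$. Taking $\lambda$ just above this bound gives a short integer point. □

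**Proof of Theorem 4(i).** Norms in this proof are maximum norms. By (5.1) and Cramer's rule, there is $\Delta=2^{\mathrm{poly}(\sigma)}\ge1$ with the following two properties for all $N$ and $T$.

First, if $\pi_N$ vanishes on a nonzero element of $G$, it vanishes on one of norm at most $\Delta$. Second, if $z\in S_T$ and the polyhedron

$$\{z'\in z+V_T\mid z'\ge0,\ \pi_Nz'=w\}\tag{5.2}$$

is bounded, its points have norm at most $\Delta(1+\|w\|)$. Here we use that $z+V_T$ is defined by short equations, whatever the size of $z$.

Let $w$ be a vertex of $K_N$, where $|N|<n$. We claim that there are $j\notin N$ and $z\in S$ with

$$\pi_Nz=w,\qquad z_j\le\Delta(1+\|w\|).\tag{5.3}$$

Start with any $z\in S$ over $w$. If some nonzero $g\in G$ has $\pi_Ng=0$, choose one of norm at most $\Delta$, with its sign chosen so that it has a negative entry. Add it repeatedly to $z$ for as long as feasibility is retained. At the last feasible point, some coordinate outside $N$ is less than $\Delta$. If there is no such $g$, Lemma 5 shows that (5.2), with $T=\operatorname{supp}z$, has no nonzero recession direction. The second property of $\Delta$ then gives (5.3).

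The face of $K_{N\cup\{j\}}$ over $w$ is a half-line. Its endpoint is a vertex $w'$, and (5.3) gives $1+\|w'\|\le2\Delta(1+\|w\|)$. After at most $n$ repetitions, we have lifted $w$ to a point $z\in S$ with

$$1+\|z\|\le(2\Delta)^n(1+\|w\|).$$

Let $R_k$ be the maximum of $1+\|w\|$ over the vertices of all $K_N$ with $|N|=k$. Use the lifts just constructed as the sets $F_j$ in (3.2). This gives $R_k\le(2\Delta)^nR_{k-1}$, with $R_0=1$. Hence $R_n\le(2\Delta)^{n^2}$, which proves (i) for nonnegative objectives.

For a general bounded $c$, Theorem 1 gives an optimal solution $z$. Put $T=\operatorname{supp}z$ and $S'=\{z'\in S\mid\operatorname{supp}z'\subset T\}$. This is the feasible set obtained by deleting the columns outside $T$, and its extreme points belong to $E$. By Lemma 1 and Farkas' lemma, $c$ agrees on $V_T$ with a nonnegative objective. Since $S'\subset z+V_T$, the two objectives differ by a constant on $S'$. Apply the nonnegative case to $S'$. □

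**Proof of Theorem 4(ii).** *Membership.* Put

$$S^0=S\cap[0,2^{p(\sigma)}]^n,\qquad Q=\operatorname{conv}S^0+\mathbb R^n_+ .$$

If $E$ is finite, then $S\subset Q$ by (i) and separation. Conversely, if $S\subset Q$ and $S\ne\emptyset$, every nonnegative objective is minimized in the compact set $S^0$. Then $E$ is finite by Theorem 1. We must therefore decide whether $S\subset Q$.

The set $S^0$ is a finite union of polytopes, one for each possible $x$, and their vertices are short. Hence $Q$ is defined by short inequalities, with $0\ge1$ used if $Q$ is empty. Suppose that a point of $S$ violates one of them, say $dz\ge\beta$. Adjoin the continuous variable $\beta-dz$, and apply Lemma 6 to the support of the extended point. This gives a short point of $S\setminus Q$.

On the other hand, a short point of $Q$ is greater than or equal to a convex combination of at most $n+1$ short points of $S^0$, with short weights. Such a certificate can be checked in polynomial time. Thus $S\subset Q$ exactly when every short point of $S$ has a short certificate. This is a $\Pi_2^p$ statement.

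*Hardness.* Fix an irrational $\alpha>0$ in $\mathbb F$. It is $\Pi_2^p$-complete [16] to decide whether

$$\forall\xi\in\{0,1\}^k\ \ \exists\eta\in\{0,1\}^l:\ \varphi(\xi,\eta),\tag{5.4}$$

where $\varphi$ is a conjunction of clauses with three literals each. For each clause, let $\ell(\xi,\eta)$ be the sum of its literals, with negation represented by subtraction from $1$. Let $S$ consist of the integer points $(\xi,\eta,s,x_1,x_2)$ satisfying

$$\begin{gathered}0\le\xi_i\le1,\qquad0\le s\le2,\qquad s/2-1\le\eta_j\le s/2,\\ \ell(\xi,\eta)\ge2s-3\quad\text{for every clause},\\ x_1,x_2\ge0,\qquad x_2\le\alpha x_1+s/2 .\end{gathered}$$

Translating $\eta$ and adding continuous slack variables puts this set in the form (M), without changing the number of extreme points.

For $s=2$, the allowed pairs $(\xi,\eta)$ are exactly the satisfying assignments. For $s=1$, every binary $\xi$ is allowed and $\eta=0$. For $s=0$, every binary $\xi$ and every $\eta\in\{-1,0\}^l$ is allowed.

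If (5.4) is false, fix a $\xi$ with no satisfying $\eta$. On the face of $S$ determined by this $\xi$, the maximum of $s$ is $1$. The set of maximizers is a copy of (2.1), so $E$ is infinite.

Suppose that (5.4) is true. Let $F$ be the finite set of feasible points with $s\in\{0,2\}$ and $x_1=0$, and put

$$C_0=\{(0,0,0,x_1,x_2)\mid x_1\ge0,\ 0\le x_2\le\alpha x_1\}.$$

Every feasible point is the sum of a vector in $C_0$ and a point $(\xi,\eta,s,0,\theta)$, where $\theta=\min(x_2,s/2)$. For $s=0$ or $s=2$, the latter point lies in $\operatorname{conv}F$. For $s=1$, choose $\eta'$ satisfying $\varphi(\xi,\eta')$. The point is then the midpoint of

$$(\xi,\eta',2,0,2\theta)\quad\text{and}\quad(\xi,-\eta',0,0,0),$$

both of which lie in $\operatorname{conv}F$. Hence $S\subset\operatorname{conv}F+C_0$.

All integer points of $C_0$ are feasible, and rational points are dense in $C_0$. Every bounded objective is therefore nonnegative on $C_0$, and so is minimized in $F$. By Theorem 1, $E$ is finite. □

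## 6. An Open Question

The reduction in Theorem 4 uses only one irrational coefficient, but its number of integer variables grows with the input. Suppose that both $\mathbb F$ and $n_1$ are fixed, while the numbers of continuous variables and constraints may vary. Can the finiteness of $E$ then be decided in polynomial time?
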